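# Short and Long Memory for Local Quantile Regression Under Ergodic Symmetric Stable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local linear quantile estimation of a smooth trend at an interior point, including local least absolute deviations (LLAD) estimation. The errors form an ergodic stationary symmetric α-stable sequence with $0<\alpha<2$. Neither a moving average structure nor a regularly varying memory is assumed. For bandwidths at which the bias does not dominate, we find the exact rate of convergence at every quantile level other than 1/2, and at level 1/2 when the errors are associated. In these cases the usual rate $(nh)^{-1/2}$ holds if and only if the extremogram of the errors is summable, and the limit is then normal. For a linear process this criterion is strictly weaker than the customary condition $\sum|c_j|^{\alpha/2}<\infty$. If the extremogram tends to zero without being summable, the estimation error is, in the same cases, asymptotically equivalent to an explicit Poisson integral. Its limit laws are then infinitely divisible, and can be normal at a polynomially slower rate.

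**Keywords:** extremogram, heavy tail, least absolute deviations, long memory, Poisson integral, quantile regression, stable process.

## 1 Introduction and Models

The accuracy with which a trend can be recovered from a time series depends on the memory of the noise. Consider the fixed-design model

$$Y_t=m(t/n)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

with smooth $m$ and stationary $\{\varepsilon_t\}$. When the variance is finite, the accuracy of a kernel smoother can be read from the autocorrelations. Summable autocorrelations preserve the rate $n^{-2/5}$, and slowly decaying positive ones destroy it (Hall and Hart 1990, Csörgő and Mielniczuk 1995). When the variance is infinite, some other sequence has to take their place.

Peng and Yao (2004) examined the LLAD estimator for the linear process

$$\varepsilon_t=\sum_{j\ge0}c_jZ_{t-j},\tag{1.2}$$

with independent standard symmetric α-stable (SαS) innovations. They defined short memory by

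$$\sum_j|c_j|^{\alpha/2}<\infty,\tag{1.3}$$

and obtained asymptotic normality at the usual rate under this condition. For $c_j\sim b_0j^{-\beta}$ with $1/\alpha<\beta<2/\alpha$ and $\beta\ne1$, they found slower rates and non-normal stable limits, and they described this as the behaviour under long memory. Their results leave open where the boundary really lies, and which rates and limits occur beyond it when the coefficients do not follow a power law.

We take up these questions for a stationary SαS sequence $\{\varepsilon_t,\ t\in\mathbb Z\}$ that need not be linear. Here $0<\alpha<2$, and the scale is fixed by $Ee^{ia\varepsilon_t}=e^{-|a|^\alpha}$. Such a sequence has a Lévy measure $\nu$. This is a σ-finite, symmetric, shift invariant measure on the nonzero real sequences $y=(y_t)$, and it satisfies

$$\int f(uy)\,\nu(dy)=u^\alpha\int f\,d\nu\qquad(u>0,\ f\ge0).\tag{1.4}$$

We may, and do, realise the errors as

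$$\varepsilon_t=\sum_{y\in\eta}y_t,\tag{1.5}$$

where $\eta$ is a Poisson process with intensity $\nu$, and the sum is the almost sure limit of the sums over $|y_t|>1/k$. See Maruyama (1970) and Samorodnitsky (2016). We call the points $y$ *shocks*. The errors are *associated* if $\nu$ is carried by shocks that do not change sign. This agrees with the usual meaning of the word (Lee, Rachev and Samorodnitsky 1990).

Put $\kappa=\nu(|y_0|>1)$. The extremogram (Davis and Mikosch 2009) of the absolute errors is

$$\lambda_k=\lim_{u\to\infty}P\big(|\varepsilon_k|>u\ \big|\ |\varepsilon_0|>u\big)=\kappa^{-1}\nu(|y_0|>1,\ |y_k|>1).$$

For (1.2), with $\sum|c_j|^\alpha=1$ and $c_j=0$ for $j<0$, the shocks are $y_t=c_{t-j}z$. The measure $\nu$ is the image of counting measure in $j$ times $\nu_0(dz)=\frac12\alpha\kappa|z|^{-1-\alpha}dz$. The process is associated if all $c_j\ge0$. We always have $\lambda_k\to0$, and

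$$\sum_{k\in\mathbb Z}\lambda_k=\sum_{i,j}\min(|c_i|,|c_j|)^\alpha=\sum_{j\ge1}(2j-1)(c_j^*)^\alpha,\tag{1.6}$$

where $c_1^*\ge c_2^*\ge\cdots$ is the decreasing rearrangement of the $|c_j|$.

We show that the extremogram is the required substitute for the autocorrelations. Suppose that the errors are ergodic, that the bias does not dominate, and that either the quantile level differs from 1/2 or the errors are associated. Theorem 2.1 gives the exact rate of the local linear quantile estimator. Theorem 2.2 shows that the usual rate holds if and only if $\sum\lambda_k<\infty$. When the sum diverges and $\lambda_k\to0$, Theorem 2.3 reduces the estimator to a single Poisson integral, which determines all its limit laws. For the median of non-associated errors we prove the upper bounds, the expansion and the sufficiency of $\sum\lambda_k<\infty$, but no lower bound.

The closest earlier work concerns sums of bounded functions of linear processes. Central limit theorems under (1.3) or its continuous-time analogue are due to Hsing (1999), Pipiras and Taqqu (2003) and Pipiras, Taqqu and Abry (2007). Wu (2003) gave a martingale approach, and Basse-O'Connor, Podolskij and Thäle (2020) obtained Berry–Esseen bounds by analysis on Poisson space. The recent preprint [26] treats $\ell^p$ functionals of dissipative stable processes under short memory.

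Under long memory, limit theorems were proved by Koul and Surgailis (2001), Surgailis (2002), Honda (2009) and Liu, Xiong and Xu (2023), and at the critical exponents by Xiong, Xu and Yu (2025). Honda (2013) considered quantile regression with a random design. These long memory results need regularly varying coefficients. On the other hand they allow innovations that are only attracted to a stable law, which we do not. The idea of approximating the statistic by the sum of the separate effects of the innovations is taken from this literature, in particular from Surgailis (2002).

Makogin, Oesting, Rapp and Spodarev (2021) studied the covariances of excursion indicators. For nonnegative coefficients they proved short range dependence under (1.3), and long range dependence when the double sum in (1.6) diverges. They conjectured that $\alpha/2$-integrability of the moving average kernel is the boundary. They also found a criterion of extremogram type for max-stable processes. Our results show that (1.6) gives the boundary for stable linear sequences.

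The main new tool is Lemma 3.2. It uses only the homogeneity (1.4), and it bounds the interactions between shocks by their separate effects even after the most influential shocks have been removed. This is what makes regular variation and linearity unnecessary.

## 2 Estimators and Main Results

Fix $x\in(0,1)$ and $\tau\in(0,1)$. Let $F$ and $p$ be the distribution function and the density of $\varepsilon_t$, and let $q=F^{-1}(\tau)$. For a kernel $K$ and a bandwidth $h$, write

$$x_t=t/n,\qquad N=nh,\qquad u_t=\frac{x_t-x}{h},\qquad w_t=\frac{K(u_t)}{\sum_sK(u_s)}.$$

With $\chi_\tau(v)=v\{\tau-I(v\le0)\}$, the estimator of $m(x)+q$ is $\hat m_\tau(x)=\hat a$, where $(\hat a,\hat b)$ is any measurable minimiser of

$$\sum_tw_t\,\chi_\tau\{Y_t-a-b(x_t-x)\}.$$

The choice $\tau=1/2$ gives the LLAD estimator. Put $\sigma_0^2=\int u^2K(u)\,du$ and

$$\mathcal E_n=\hat m_\tau(x)-m(x)-q-\tfrac12h^2\sigma_0^2\,m''(x).$$

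We impose the following conditions.

(C1) The function $m$ is twice continuously differentiable near $x$.

(C2) The kernel $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$.

(C3) The bandwidth is nonrandom, $h\to0$ and $N\to\infty$.

(C4) The stationary SαS sequence $\{\varepsilon_t\}$ is ergodic.

Let $[v]=\max\{-1,\min(v,1)\}$. The effect of a shock on the window is described by

$$W(y)=\sum_tw_tI(|y_t|>1),\qquad L(y)=\sum_tw_t[y_t],\qquad Q_r(y)=\sum_tw_t\big|[y_t]\big|^r.$$

For $f\in L^2(\nu)$ and $j=0,1$, define

$$\Gamma_j(f)=\inf\Big\{b>0:\int\min\big(|f/b|^2,\ |f/b|^j\big)\,d\nu\le1\Big\}.$$

These are classical gauges for the size of a Poisson integral; see Marcus and Rosiński (2001) for $j=1$. Our rates are

$$d_n=\Gamma_1(W),\qquad b_n=d_n+\Gamma_0(L),\qquad a_n=\Gamma_0(Q_1).$$

We write $X_n\asymp_Pr_n$ if $X_n/r_n$ is tight and $\liminf P(|X_n|>cr_n)>0$ for some $c>0$.

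**Theorem 2.1.** Assume (C1)–(C4). Then $a_n\to0$ and $b_n\to0$, and the following hold.

(i) If $h^2=O(b_n)$, then $\mathcal E_n=O_P(b_n)$ for every $\tau$, and $\mathcal E_n\asymp_Pb_n$ for every $\tau\ne1/2$.

(ii) If $\tau=1/2$ and $h^2=O(a_n)$, then $\mathcal E_n=O_P(a_n)$. If the errors are also associated, then $\mathcal E_n\asymp_Pa_n$.

Both bandwidth conditions hold when $nh^5=O(1)$.

**Theorem 2.2.** Assume (C1)–(C4).

(i) If $\sum\lambda_k<\infty$ and $nh^5=O(1)$, then $\sqrt{nh}\,\mathcal E_n\xrightarrow{d}\mathcal N(0,\sigma^2)$ for every $\tau$, where

$$\sigma^2=\frac{\int K^2}{p(q)^2}\sum_{k\in\mathbb Z}\operatorname{Cov}\{I(\varepsilon_0\le q),\,I(\varepsilon_k\le q)\}.$$

The series converges absolutely, and $\sigma^2>0$ if $\tau\ne1/2$ or the errors are associated.

(ii) Let $\sum\lambda_k=\infty$ and $nh^5=O(1)$. If $\tau\ne1/2$ or the errors are associated, then $\sqrt{nh}\,\mathcal E_n$ is not tight.

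(iii) If $\sum\lambda_k=\infty$, the errors are associated and $m''(x)\ne0$, then $n^{2/5}\{\hat m_{1/2}(x)-m(x)\}$ is not tight for any bandwidths satisfying (C3).

Let $J(f)=\int f\,d(\eta-\nu)$ be the compensated Poisson integral of $f\in L^2(\nu)$, and put

$$G(y)=\frac1{p(q)}\sum_tw_t\{\tau-F(q-y_t)\}.$$

Thus $Ee^{iaJ(G)}=\exp\int(e^{iaG}-1-iaG)\,d\nu$.

**Theorem 2.3.** Assume (C1)–(C4), $\lambda_k\to0$ and $\sum\lambda_k=\infty$.

(i) For every $\tau$, $\ \mathcal E_n=J(G)+o_P(b_n+h^2)$.

(ii) For $\tau=1/2$, also $\ \mathcal E_n=J(G)+o_P(a_n+h^2)$.

(iii) Let $\tau=1/2$, let the errors be associated, and let $h^2=O(a_n)$. There are constants $\sigma_n>0$ with $\mathcal E_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $\nu(Q_1>\delta a_n)\to0$ for every $\delta>0$.

**Remark.** (i) Under the conditions of Theorem 2.3 and the bandwidth conditions of Theorem 2.1, every subsequential limit law of $\mathcal E_n/b_n$, and of $\mathcal E_n/a_n$ for the median, is infinitely divisible. Since linear processes have $\lambda_k\to0$, each of them falls under either Theorem 2.2(i) or Theorem 2.3.

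(ii) The quantity $W(y)$ is the weighted fraction of the window occupied by one cluster of extremes. For $\alpha<1$, Lemma 3.1 gives $b_n\asymp d_n$. The sizes of these clusters then determine the rate at all levels $\tau\ne1/2$.

(iii) Some restriction on signs is needed for a lower bound at the median. Multiplying the coordinates of each shock by independent random signs leaves $\lambda_k$ and $a_n$ unchanged, but makes the signs of the errors independent.

(iv) Kulik and Spodarev (2021) call a sequence short range dependent if
$$\sum_k\iint|\operatorname{Cov}\{I(\varepsilon_0>v),I(\varepsilon_k>v')\}|\,\mu(dv)\mu(dv')<\infty$$
for all finite measures $\mu$. For stationary SαS sequences this is equivalent to $\sum\lambda_k<\infty$. Sufficiency follows from Lemmas 3.1(iii) and 3.3(iii). For necessity, let $\mu$ have unit masses at $\pm1$. Then $\sum_{t=1}^jI(|\varepsilon_t|>1)$ has variance $O(j)$, and by (3.4) this variance is at least a constant times $\sum_{t,s=1}^j\lambda_{t-s}$.

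**Examples.** Take $\tau=1/2$, with $h^2$ at most of the order of the stated rate, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For associated errors $|G|\asymp Q_1$, so Lemma 3.1 gives $\|G\|^2\asymp\sum w_tw_s\lambda_{t-s}$ and $a_n=O(\|G\|)$. In the setting of Theorem 2.3, the Lyapunov condition $\int|G|^3d\nu=o(\|G\|^3)$ therefore implies $\mathcal E_n/\|G\|\xrightarrow{d}\mathcal N(0,1)$.

(a) *Condition (1.3) is not the boundary.* Let $c_j$ be proportional to $(j\log j)^{-2/\alpha}$ for $j\ge2$. Then (1.3) fails and (1.6) is finite. The LLAD estimator is asymptotically normal and attains the rate $n^{-2/5}$. By Remark (iv), this example also disproves the discrete-time form of the conjecture of Makogin et al. (2021).

(b) *A linear process with a slow rate and a normal limit.* Let $c_{j^2}$ be proportional to $j^{-\beta}$ for $j\ge1$, where $1<\alpha\beta<2$, and let the other coefficients vanish. Then
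$$\sum_{|k|\le N}\lambda_k\asymp\sum_{|i^2-j^2|\le N}\max(i,j)^{-\alpha\beta}\asymp N^{1-\alpha\beta/2},$$
so $\|G\|\asymp N^{-\alpha\beta/4}$. A shock has $O(\sqrt N)$ nonzero coordinates in the window, so $\sup|G|=O(N^{-1/2})=o(\|G\|)$. The limit is normal, at the rate $N^{-\alpha\beta/4}$.

(c) *Errors generated by a null recurrent chain* (Rosiński and Samorodnitsky 1996). Let $y_t=zI(X_t=0)$. Here $z$ has intensity $\nu_0$, and $(X_t)$ follows the stationary infinite path measure of an irreducible null recurrent Markov chain, with mass one on $\{X_0=0\}$. Then $\lambda_k=P(X_k=0\mid X_0=0)$. Suppose $\lambda_k\asymp k^{-\theta}$ with $0<\theta<1$. Then $\|G\|^2\asymp N^{-\theta}$, and the Markov property gives $\int|G|^3d\nu=O(N^{-2\theta})$. The limit is normal at the rate $N^{-\theta/2}$, whatever the value of $\alpha$.

(d) *Power laws.* Let $c_j\sim b_0j^{-\beta}$ with $b_0>0$ and $1<\alpha\beta<2$. Substitute $j=\lfloor nx+Nv\rfloor$ and $z=N^{1/\alpha}\zeta$, which turns $\nu$ into $dv\,\nu_0(d\zeta)$. Riemann sums give the pointwise limits

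$$N^{\beta-1/\alpha}G\to b_0\zeta\,k(v),\qquad k(v)=\int_{u>v}K(u)(u-v)^{-\beta}du\qquad(\beta<1),$$

$$N^{1-1/(\alpha\beta)}G\to K(v)\operatorname{sgn}(\zeta)\,|b_0\zeta|^{1/\beta}\int_0^\infty\frac{F(u^{-\beta})-1/2}{p(0)}\,du\qquad(\beta>1).$$

With the same scaling, $Q_1$ and $|G|$ are $O(|\zeta||v|^{-\beta})$ for $|v|>2$ and $O(|\zeta|^{\min(1,1/\beta)})$ for $|v|\le2$. This bounds $a_n$ by the stated rates, and it allows dominated convergence in the characteristic function of $J(G)$. For $\beta<1$ the limit has characteristic function $\exp(-|ab_0|^\alpha\int_{-\infty}^1k^\alpha)$. For $\beta>1$ it is symmetric αβ-stable.

These are the rates and types of limit in Peng and Yao (2004). The scale constants differ from those displayed there: innovations inside the window contribute to the first limit, and the kernel enters the second through $\int K^{\alpha\beta}$.

## 3 Proofs

Conditions (C1)–(C4) are in force and $n$ is large. Ergodicity is not used in Lemmas 3.1–3.3. The constants in $\lesssim$ and $\asymp$ do not depend on $n$, $t$ or $s$. They depend on the truncation level $M$ introduced below only when we write $\lesssim_M$ or have fixed $M$. By (C2) and (C3),

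$$\max_tw_t\lesssim\frac1N,\qquad\sum w_tu_t=O\Big(\frac1N\Big),\qquad\sum w_tu_t^2\to\sigma_0^2,\qquad N\sum_tw_tw_{t+k}\to\int K^2.\tag{3.1}$$

Note that $\Gamma_0(f)\le\Gamma_1(f)\le\|f\|$. If $\Gamma_j(f)>0$, the integral in its definition equals one at $b=\Gamma_j(f)$.

We have $EJ(f)J(f')=\int ff'\,d\nu$ and $EJ(f)^4=3\|f\|^4+\int f^4d\nu$. The orthogonal projection of a bounded functional $X(\eta)$ on $\{J(f):f\in L^2(\nu)\}$ is $J(g)$, where $g(y)$ is the expected change in $X$ when the point $y$ is added to $\eta$ (Last and Penrose 2011). We call $g$ the *influence* of $X$. In particular, $\|g\|^2\le\operatorname{Var}X$.

Let $f\in L^2(\nu)$ be odd. If $B$ is symmetric and $\nu(B^c)<\infty$, then $\int_{B^c}f\,d\nu=0$, and so

$$P\{|J(f)|>u\}\le\nu(B^c)+u^{-2}\int_Bf^2d\nu.\tag{3.2}$$

If $b=\Gamma_0(f)>0$, then for an absolute constant $c>0$,

$$P\{|J(f)|>cb\}\ge c.\tag{3.3}$$

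Indeed, $\int_0^1(1-\cos az)\,da\ge[z]^2/7$. Hence $\int\{1-\cos(af/b)\}d\nu\ge1/7$ for some $a\in[0,1]$, and then $E\cos\{aJ(f)/b\}\le e^{-1/7}$.

Put $H_v(z)=2F(v)-F(v-z)-F(v+z)$. For $v>0$, the influence of $I(|\varepsilon_t|>v)$ is $H_v(y_t)$. The density $p$ is a scale mixture of centred normal densities, so $p'<0$ on $(0,\infty)$. Thus $H_v$ is even, bounded and strictly increasing on $(0,\infty)$, with $H_v(0)=0$ and $H_v''(0)>0$. Consequently

$$H_v(z)\asymp[z]^2\qquad\text{for each fixed }v>0.\tag{3.4}$$

Finally, put $U_{ts}(y)=|[y_t][y_s]|$ and $\rho_{t-s}=\int U_{ts}\,d\nu$. Then $\kappa\lambda_k\le\rho_k\le\rho_0<\infty$.

**Lemma 3.1.** (i) $\|Q_1\|^2\asymp\|W\|^2=\kappa\sum_{t,s}w_tw_s\lambda_{t-s}$.

(ii) $\Gamma_1(Q_r)\asymp d_n$ for each fixed $r>\alpha$.

(iii) If $\sum\lambda_k<\infty$, then $\sum\rho_k<\infty$.

*Proof.* We have
$$W(y)\le Q_r(y)=\int_0^1ru^{r-1}W(y/u)\,du.$$
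By (1.4), $\|W(\cdot/u)\|=u^{-\alpha/2}\|W\|$. Minkowski's inequality gives (i).

The function $\Psi(v)=v^2/(1+v)$ is convex on $[0,\infty)$ and lies between $\frac12\min(v^2,v)$ and $\min(v^2,v)$. Jensen's inequality and (1.4) give
$$\int\Psi(Q_r/d_n)\,d\nu\le\frac r{r-\alpha}\int\Psi(W/d_n)\,d\nu\le\frac r{r-\alpha}.$$
Hence $d_n\le\Gamma_1(Q_r)\le2rd_n/(r-\alpha)$.

The proof of (i) applies to any nonnegative weights, so $\sum_{t,s=1}^j\rho_{t-s}\lesssim\sum_{t,s=1}^j\lambda_{t-s}$. Divide by $j$ and let $j\to\infty$ to get (iii). ∎

**Lemma 3.2.** Let $\nu(A^c)\le1$, and suppose that $y\in A$ implies $y/2\in A$. Fix $r\in[1,2)$. Put $\pi_{ts}=\int_AU_{ts}^r\,d\nu$ and $\ell(z)=|[z]|(1+\log^+|z|)$. Then

$$\int_AU_{ts}\,d\nu\lesssim\pi_{ts}^{1/r},\qquad\Big\{\int_A\ell(y_t)\ell(y_s)\,d\nu\Big\}^2\lesssim\pi_{ts}\,\lambda_{t-s}^{1-r/2},$$

with constants depending only on $\alpha$ and $r$. In particular, $\rho_k\lesssim\lambda_k^{1/2}$.

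*Proof.* Write $U=U_{ts}$. Let $D=A\cap\{|y_t|\vee|y_s|\le1\}$ and $D'=\{y:2y\in D\}$, so that $D'\subset D$. On $D'$ we have $U(y)=U(2y)/4$. By (1.4), $\int_{D'}U\,d\nu=2^{\alpha-2}\int_DU\,d\nu$. Since $\alpha<2$,

$$\int_{D'}U\,d\nu\lesssim\int_{D\setminus D'}U\,d\nu.\tag{3.5}$$

Let $A'=A\setminus D'$. If $y\in A'$, then either $2y\notin A$ or $|y_t|\vee|y_s|>1/2$. Hence $\nu(A')\le2^\alpha(1+2\kappa)$. By (3.5), $\int_AU\,d\nu\lesssim\int_{A'}U\,d\nu$, and Hölder's inequality gives the first bound.

Put $\Lambda=(1+\log^+|y_t|)(1+\log^+|y_s|)$. Then $\Lambda=1$ on $D'$, and $\int_{A'}\Lambda^4d\nu\lesssim1$. Also $U\le\min(1,|y_t|,|y_s|)$ and $\nu(|y_t|\wedge|y_s|>u)=\kappa\lambda_{t-s}u^{-\alpha}$, so $\int U^2d\nu\lesssim\lambda_{t-s}$. By (3.5), the Cauchy–Schwarz inequality used twice, and Hölder's inequality,

$$\Big(\int_AU\Lambda\,d\nu\Big)^2\lesssim\Big(\int_{A'}U\Lambda\,d\nu\Big)^2\lesssim\pi_{ts}\Big(\int_{A'}U^{2(2-r)}d\nu\Big)^{1/2}\lesssim\pi_{ts}\lambda_{t-s}^{1-r/2}.$$

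For the last assertion take $r=1$ and let $A$ be the whole space. ∎

For a symmetric set $B$, let $\varepsilon_t^B=\sum_{y\in\eta\cap B}y_t$, with distribution function $F_t^B$. Call $\varepsilon_t^B$ *regular* if its characteristic function, which is positive, is at most $\exp(2-\frac34|a|^\alpha)$. Each derivative of $F_t^B$ is then bounded by a constant depending only on $\alpha$ and its order. The influence of $I(\varepsilon_t^B\le v)$ is

$$g_{t,v}^B(y)=\{F_t^B(v-y_t)-F_t^B(v)\}I(y\in B),$$

and $|g_{t,v}^B(y)|\lesssim|[y_t]|$ in the regular case. The residual

$$\xi_{t,v}^B=I(\varepsilon_t^B\le v)-F_t^B(v)-J(g_{t,v}^B)$$

has variance no larger than that of the indicator.

**Lemma 3.3.** There is $\lambda_*>0$, depending only on $\alpha$, such that the following hold for regular $\varepsilon_t^B$ and $\varepsilon_s^{B'}$, uniformly in $v$ and $v'$.

(i) If $\lambda_{t-s}\le\lambda_*$, the pair has a joint density. It differs from the product of the marginal densities by at most a constant times $\int_{B\cap B'}U_{ts}\,d\nu$.

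(ii) If $\lambda_{t-s}\le\lambda_*$, then $|E\xi_{t,v}^B\xi_{s,v'}^{B'}|\lesssim\{\int_{B\cap B'}\ell(y_t)\ell(y_s)\,d\nu\}^2$.

(iii) For all $t$ and $s$, $\ |\operatorname{Cov}\{I(\varepsilon_t^B\le v),I(\varepsilon_s^{B'}\le v')\}|\lesssim\rho_{t-s}$.

*Proof.* Let $\phi_1$ and $\phi_2$ be the marginal characteristic functions. The joint one is $\phi_1(a)\phi_2(a')e^R$, where
$$R=\int_{B\cap B'}(e^{iay_t}-1)(e^{ia'y_s}-1)\,d\nu.$$
Since $|e^{iz}-1|\le2|[z]|$, (1.4) gives $|R|\le4(|a|\vee|a'|)^\alpha\rho_{t-s}$. By Lemma 3.2 we can choose $\lambda_*$ so that $|R|\le(|a|^\alpha+|a'|^\alpha)/4$ whenever $\lambda_{t-s}\le\lambda_*$. Then

$$\phi_1(a)\phi_2(a')e^{|R|}\lesssim e^{-(|a|^\alpha+|a'|^\alpha)/2}.\tag{3.6}$$

We also have $|R|\le4(1+|a|)(1+|a'|)\int_{B\cap B'}U_{ts}\,d\nu$. As $|e^R-1|\le|R|e^{|R|}$, Fourier inversion proves (i).

By orthogonality,
$$E\xi_{t,v}^B\xi_{s,v'}^{B'}=\operatorname{Cov}\{I(\varepsilon_t^B\le v),I(\varepsilon_s^{B'}\le v')\}-\int g_{t,v}^B\,g_{s,v'}^{B'}\,d\nu.\tag{3.7}$$
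The mixed derivative of this function of $(v,v')$ is the inverse Fourier transform of $\phi_1\phi_2(e^R-1-R)$. Integrate it over $(-T,v]\times(-T,v']$. Use $|\int_{-T}^ve^{-iaz}dz|\le2/|a|$, the bound $|e^R-1-R|\le|R|^2e^{|R|}$, and (3.6). The residuals at level $-T$ tend to zero in $L^2$ as $T\to\infty$. Therefore
$$|E\xi_{t,v}^B\xi_{s,v'}^{B'}|\lesssim\iint|R|^2e^{-(|a|^\alpha+|a'|^\alpha)/2}\,\frac{da\,da'}{|aa'|}.$$
Now $\int|e^{iaz}-1|^2e^{-|a|^\alpha/2}|a|^{-1}da\lesssim\ell(z)^2$, so Minkowski's integral inequality gives (ii).

If $\lambda_{t-s}\le\lambda_*$, part (iii) follows from (3.7), part (ii) and Lemma 3.2 with $r=1$ on the whole space. Otherwise it is immediate, since $\rho_{t-s}\ge\kappa\lambda_*$. ∎

We now treat two cases in parallel.

* **Case I:** $\tau$ is arbitrary, $r=1+\alpha/2$, $\gamma=\Gamma_1(Q_r)\asymp d_n$ and $\omega_M=M^{-1}$.
* **Case II:** $\tau=1/2$, $r=1$, $\gamma=a_n$ and $\omega_M=M^{-\alpha}$.

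In both cases $\gamma>0$, because $\nu(Q_r>0)=\infty$. For $M\ge1$ put $A=\{Q_r\le M\gamma\}$. Then

$$\nu(A^c)\le\omega_M,\qquad\sum_{t,s}w_tw_s\pi_{ts}=\int_AQ_r^2\,d\nu\le M^2\gamma^2.\tag{3.8}$$

These bounds follow from the definition of $\gamma$. For the first one in Case II, use also $Q_1(y/M)\ge Q_1(y)/M$ and (1.4). In Case I the definition gives, in addition,

$$\int_AQ_r^2\,d\nu\le M\gamma^2,\qquad\int_{A^c}Q_r\,d\nu\le\gamma.\tag{3.9}$$

The set $A$ is symmetric and satisfies the assumptions of Lemma 3.2, and every $\varepsilon_t^A$ is regular. On the event $\Omega=\{\eta\cap A^c=\emptyset\}$ we have $\varepsilon_t=\varepsilon_t^A$ for all $t$. This event is independent of $\eta\cap A$, and $P(\Omega)\ge e^{-\omega_M}$. Hence an $O_P$ or $o_P$ statement about a function of the errors holds if it holds for the $\varepsilon_t^A$ for every large fixed $M$.

**Lemma 3.4.** The quantities $\|Q_1\|$, $a_n$, $b_n$ and $\gamma$ tend to zero. In both cases,
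$$\liminf_{n\to\infty}N\gamma^2\ge\kappa\Big(\int K^2\Big)\sum_{k\in\mathbb Z}\lambda_k.$$

*Proof.* By the mean ergodic theorem, the average of $I(|\varepsilon_t|>1)$ over $\{t:|u_t|\le1\}$ has variance tending to zero. By (3.1) and (3.4), its influence is at least a constant times $W$. So $\|W\|\to0$, and Lemma 3.1 gives the first assertion.

Take $M=1$. Then $\int_{A^c}W\,d\nu\le\|W\|$. For each fixed $k$,
$$\gamma^2\ge\int_AW^2d\nu\ge\sum_{|t-s|\le k}w_tw_s\big\{\kappa\lambda_{t-s}-\nu(A^c\cap\{|y_t|>1\})\big\}.$$
The subtracted terms total at most $(2k+1)(\max_s w_s)\int_{A^c}W\,d\nu=o(1/N)$. Apply (3.1), and then let $k\to\infty$. ∎

Put $e_t=\int_{A^c}[y_t]^2d\nu$ and $\bar e=\sum w_te_t=\int_{A^c}Q_2\,d\nu$. Then

$$e_t\le\omega_M,\qquad\bar e\le\|Q_1\|\to0,\qquad\text{and}\qquad\bar e\le\gamma\ \text{ in Case I}.\tag{3.10}$$

**Lemma 3.5.** The function $F_t^A-F$ and its first two derivatives are uniformly $O(e_t)$. Moreover,
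$$F_t^A(v)-F(v)=\frac12\int_{A^c}H_v(y_t)\,d\nu+O(e_t^2).$$
The constants depend only on $\alpha$.

*Proof.* For $0\le u\le1$, let $F_{(u)}$ be the distribution function of the sum (1.5) when the intensity on $A^c$ is multiplied by $u$. Thus $F_{(0)}=F_t^A$ and $F_{(1)}=F$, and the derivatives of $F_{(u)}$ obey the same bounds as in the regular case.

We have $F(v)=EF_{(u)}(v-X)$, where $X$ is a symmetric compound Poisson variable. Given the absolute values of its jumps, their signs are independent and symmetric, so $E[X]^2\le e_t$. Averaging over $\pm X$ and using Taylor's formula shows that $F_{(u)}-F$ and its first two derivatives are $O(e_t)$.

By the symmetry of $A^c$,
$$\frac d{du}F_{(u)}(v)=\frac12\int_{A^c}\{F_{(u)}(v-y_t)+F_{(u)}(v+y_t)-2F_{(u)}(v)\}\,d\nu.$$
The integrand equals $-H_v(y_t)+O(e_t)[y_t]^2$. Integrate over $u$. ∎

From now on $M$ is so large that $\omega_M\le\kappa\lambda_*/2$.

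**Lemma 3.6.** Let $|k_t|\le1$.

(i) $\operatorname{Var}\sum w_t\xi_{t,v}^A\lesssim_M\gamma^2$. If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, this variance is $o(\gamma^2)$ for each fixed $M$.

(ii) $\operatorname{Var}\sum w_tk_tI(\varepsilon_t^A\le q)\lesssim_M\gamma^{2/r}$.

(iii) If the $D_t$ are intervals of length at most $\delta$, then $\operatorname{Var}\sum w_tk_tI(\varepsilon_t^A\in D_t)\lesssim_M\delta\gamma^2+\delta^2\gamma^{2/r}$.

*Proof.* If $\lambda_{t-s}>\lambda_*$, then $\pi_{ts}\ge\kappa\lambda_{t-s}-\nu(A^c)\ge\kappa\lambda_*/2$. Together with (3.8), Lemma 3.2 and Jensen's inequality, this gives

$$\sum w_tw_sI(\lambda_{t-s}>\lambda_*)\lesssim_M\gamma^2,\qquad\sum w_tw_s\int_AU_{ts}\,d\nu\lesssim_M\gamma^{2/r}.\tag{3.11}$$

For $0<\zeta\le\lambda_*$, Lemmas 3.2 and 3.3(ii) and (3.8) yield
$$\operatorname{Var}\sum w_t\xi_{t,v}^A\lesssim\sum w_tw_sI(\lambda_{t-s}>\zeta)+\zeta^{1-r/2}M^2\gamma^2.$$
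Taking $\zeta=\lambda_*$ proves the first part of (i). If $\lambda_k\to0$, the first sum is $O(1/N)$ for each $\zeta$. If also $\sum\lambda_k=\infty$, then $1/N=o(\gamma^2)$ by Lemma 3.4. Let $n\to\infty$ and then $\zeta\to0$.

For (ii), the same bound applies to $\sum w_tk_t\xi_{t,q}^A$. The projection has variance $\lesssim_M\gamma^{2/r}$ by (3.11), and $\gamma^2\le\gamma^{2/r}$.

For (iii), a pair with $\lambda_{t-s}>\lambda_*$ has covariance $O(\delta)$, because the marginal densities are bounded. Any other pair has covariance $O(\delta^2\int_AU_{ts}\,d\nu)$ by Lemma 3.3(i). Now use (3.11). ∎

Define $S=\sum w_t\{I(\varepsilon_t\le q)-\tau\}$. Its influence is $g=-p(q)G$.

**Lemma 3.7.** In both cases $S=J(g)+O_P(\gamma)$. If $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then $S=J(g)+o_P(\gamma)$.

*Proof.* Put $\Delta=\sum w_tg_{t,q}^A-gI_A$. On $\Omega$ we have $J(g)=J(gI_A)-\int_{A^c}g\,d\nu$, so

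$$S-J(g)=\sum w_t\xi_{t,q}^A+J(\Delta)+\Big(\sum w_t\{F_t^A(q)-F(q)\}+\int_{A^c}g\,d\nu\Big).\tag{3.12}$$

The first term is controlled by Lemma 3.6(i).

The last term vanishes in Case II by symmetry. In Case I, note that $\int_{A^c}g\,d\nu=-\frac12\sum w_t\int_{A^c}H_q(y_t)\,d\nu$. By Lemma 3.5 and (3.10), the last term is then $O(\sum w_te_t^2)=O(\gamma/M)$.

For the middle term, Lemma 3.5 gives

$$|\Delta(y)|\lesssim I_A(y)\sum w_te_t|[y_t]|.\tag{3.13}$$

In Case I let $r'=r/(r-1)$. By (3.10), $\sum w_te_t^{r'}\le M^{1-r'}\gamma$. Lemma 3.2, Hölder's inequality and (3.9) give
$$\|\Delta\|^2\lesssim\sum w_tw_se_te_s\pi_{ts}^{1/r}\le\Big(\sum w_te_t^{r'}\Big)^{2/r'}(M\gamma^2)^{1/r}\le M^{-1/r}\gamma^2.$$
In Case II, $\Delta$ is odd and $|\Delta|\lesssim\omega_MQ_1$. Apply (3.2) with $B=\{Q_1\le\omega_M^{-1/2}\gamma\}$, and use (3.8) at this truncation level. For every $\delta>0$ we get
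$$P\{|J(\Delta)|>\delta\gamma\}\lesssim\omega_M^{\alpha/2}+\omega_M/\delta^2.$$

Thus the last two terms of (3.12), divided by $\gamma$, tend to zero in probability as $M\to\infty$, uniformly in $n$. Since $P(\Omega^c)\le\omega_M$, both assertions follow. ∎

**Lemma 3.8.** For every $\tau$, $S=O_P(b_n)$, and $S\asymp_Pb_n$ if $\tau\ne1/2$. For $\tau=1/2$, $S=O_P(a_n)$, and $S\asymp_Pa_n$ if the errors are associated.

*Proof.* *Upper bounds.* In Case II, $g$ is odd and $|g|\lesssim Q_1$. By (3.2) and (3.8), $J(g)=O_P(a_n)$, and Lemma 3.7 applies.

In Case I, write $g=-p(q)L+f$, where $|f|\lesssim Q_2\le Q_r$. Split $f$ according as $Q_r\le\gamma$ or not. By (3.9) with $M=1$, $E|J(f)|\lesssim\gamma$. Hence

$$S=-p(q)J(L)+O_P(d_n).\tag{3.14}$$

For $M\ge1$ we have $|L(y/M)-L(y)/M|\le W(y)$. So $|L(y)|>M(M+1)b_n$ implies $W(y)>Mb_n$ or $|L(y/M)|>b_n$. It follows that
$$\nu\{|L|>M(M+1)b_n\}\le M^{-1}+M^{-\alpha}.$$
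The integral of $L^2$ over the complementary set is at most $M^2(M+1)^2b_n^2$. By (3.2), $J(L)=O_P(b_n)$.

*Lower bounds.* We use the following observation. Suppose $EX^2\lesssim\gamma^2$, $EZ^4\lesssim1$ and $|EXZ|\gtrsim\gamma$. Then Hölder's inequality gives, for any $c>0$,
$$\gamma^{4/3}\lesssim E|X|^{4/3}\le(c\gamma)^{4/3}+(EX^2)^{2/3}P(|X|>c\gamma)^{1/3}.$$
Hence $P(|X|>c\gamma)\ge c$ for some $c>0$. If $X$ depends only on $\eta\cap A$, the same holds for the intersection of this event with $\Omega$, with a smaller $c$. We fix a sufficiently large $M$.

Consider Case II with associated errors. Then $|L|=Q_1$ and $-gL\gtrsim Q_1^2$ almost everywhere. Let $X$ be the version of $S$ computed from the $\varepsilon_t^A$. It has mean zero and influence $gI_A+\Delta$. By Lemma 3.6(i) and (3.8), $EX^2\lesssim\gamma^2$. By (3.13), $-(g+\Delta)L\gtrsim Q_1^2$ on $A$ when $M$ is large. For $Z=J(LI_A/\gamma)$ we have $EZ^4\lesssim1$ and
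$$-EXZ\gtrsim\gamma^{-1}\int_AQ_1^2\,d\nu\ge(1-\omega_M)\gamma.$$
Since $X=S$ on $\Omega$, the observation gives $S\asymp_Pa_n$.

Now consider Case I with $\tau\ne1/2$. By symmetry, $|S|$ has the same law at the levels $\tau$ and $1-\tau$, so we may take $q>0$. Put
$$X=\sum w_t\{I(|\varepsilon_t^A|>q)-2(1-\tau)\}.$$
By Lemma 3.5, its influence is $I_A\sum w_t\{H_q(y_t)+O(e_t)[y_t]^2\}$. By (3.4) this is $\asymp Q_2I_A$ when $M$ is large. Likewise $-EX\asymp\int_{A^c}Q_2\,d\nu$. Lemma 3.6(i) and (3.9) give $EX^2\lesssim\gamma^2$. For $Z=J(Q_2I_A/\gamma)-1$ we have $EZ^4\lesssim1$ and
$$EXZ\gtrsim\gamma^{-1}\int_AQ_2^2\,d\nu+\int_{A^c}Q_2\,d\nu\ge\gamma\int\min\Big(\frac{W^2}{\gamma^2},\frac W\gamma\Big)d\nu\gtrsim\gamma,$$
because $\gamma\asymp\Gamma_1(W)$. On $\Omega$, $X$ is almost surely the difference of the statistics $S$ at the levels $1-\tau$ and $\tau$. Hence $P(|S|>cd_n)\ge c$ for some $c>0$.

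If $\Gamma_0(L)/d_n$ exceeds a sufficiently large constant, then (3.3) and (3.14) give $P\{|S|>c\Gamma_0(L)\}\ge c$, and $b_n\asymp\Gamma_0(L)$. For the remaining $n$ we have $b_n\asymp d_n$. So $S\asymp_Pb_n$. ∎

**Lemma 3.9.** Put $s_n=b_n+h^2$ in Case I and $s_n=a_n+h^2$ in Case II. Then $\mathcal E_n=-S/p(q)+o_P(s_n)$.

*Proof.* The slope may converge more slowly than the intercept, so we use a second scale $\delta_n=\gamma^{1/r}+s_n$. Since $r<2$ and $\gamma\lesssim s_n\to0$, we have $\delta_n^2=o(s_n)$. Also $\delta_n\bar e=o(s_n)$ by (3.10), because $\delta_n\asymp s_n$ in Case II.

Let $z_t=(1,u_t)^T$ and $\mu_t=m(x_t)-m(x)-m'(x)(x_t-x)$. In the window $\mu_t=O(h^2)$, and $\bar\mu=\sum w_t\mu_t=\frac12h^2\sigma_0^2m''(x)+o(h^2)$. Put $v_t(\theta)=q+z_t^T\theta-\mu_t$. Then
$$\hat\theta=\big(\hat a-m(x)-q,\ h\{\hat b-m'(x)\}\big)^T$$
minimises the convex function $\Phi(\theta)=\sum w_t\chi_\tau\{\varepsilon_t-v_t(\theta)\}$. A subgradient of $\Phi$ is
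$$V(\theta)=\sum w_tz_t\big(I\{\varepsilon_t\le v_t(\theta)\}-\tau\big).$$
Let $V^*=\sum w_tz_t\{I(\varepsilon_t\le q)-\tau\}$, whose first coordinate is $S$, and let
$$\mathcal R(\theta)=V(\theta)-V^*-p(q)\sum w_tz_t(z_t^T\theta-\mu_t).$$

*Step 1: localisation.* Fix $M$ and $C$, and compute all statistics from the $\varepsilon_t^A$. Uniformly in $|\theta|\le C\delta_n$, Lemma 3.5 gives
$$E\mathcal R(\theta)=O(\delta_n^2+\delta_n\bar e)=o(s_n).$$
By Lemma 3.6(iii), each coordinate of $\mathcal R(\theta)$ has variance $O(\delta_n\gamma^2+\delta_n^2\gamma^{2/r})=o(s_n^2)$. The mean of $V^*$ is $O(\gamma)$ in Case I and zero in Case II. So $V^*=O_P(\delta_n)$ by Lemma 3.6(ii).

Integrating $V$ along a segment now gives, for each fixed $\theta$,
$$\frac{\Phi(\delta_n\theta)-\Phi(0)}{\delta_n^2}=\theta^T\,\frac{V^*-p(q)\sum w_tz_t\mu_t}{\delta_n}+\frac{p(q)}2(\theta_1^2+\sigma_0^2\theta_2^2)+o_P(1),$$
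with a tight linear coefficient. These statements carry over to the original errors. By the convexity lemma of Pollard (1991), the remainder is uniformly $o_P(1)$ on compact sets. On a sufficiently large circle the right side is positive with probability close to one. By convexity, $\hat\theta=O_P(\delta_n)$.

*Step 2: uniformity in the slope.* We claim that, for fixed real $v$ and $C>0$, the first coordinate of $\mathcal R$ satisfies

$$\sup_{|\theta_2|\le C\delta_n}|\mathcal R_1(vs_n,\theta_2)|=o_P(s_n).\tag{3.15}$$

Work again with the $\varepsilon_t^A$. The mean was bounded in Step 1, so it remains to bound the centred version of $V_1-S$. Split its sum according to the sign of $u_t$. Each part is monotone in $\theta_2$, and its mean is Lipschitz with a bounded constant. It therefore suffices to bound each centred part on a dyadic grid of mesh at most $\delta_n^2=o(s_n)$. This needs $k_n=O\{\log(1/\delta_n)\}$ levels of subdivision.

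The value at the left endpoint is $o_P(s_n)$ by Lemma 3.6(iii). At level $k$ there are $2^k$ increments, over intervals of length $O(2^{-k}\delta_n)$. Bound the largest of them by the square root of their sum of squares. By Lemma 3.6(iii), the expected maximal deviation from the left endpoint is at most a constant times
$$\sum_{k=0}^{k_n}\big(\delta_n\gamma^2+2^{-k}\delta_n^2\gamma^{2/r}\big)^{1/2}\lesssim(k_n+1)\delta_n^{1/2}\gamma+\delta_n^2=o(s_n).$$
This proves (3.15).

*Step 3: the intercept.* Put $T_n=\{\bar\mu-S/p(q)\}/s_n$, which is tight by Lemma 3.8. By (3.1) and Lemma 3.4, $\delta_n\sum w_tu_t=o(s_n)$. Steps 1 and 2 give, for each fixed $v$,
$$V_1(vs_n,\hat\theta_2)=p(q)s_n\{v-T_n+o_P(1)\}.$$
If the left side is negative then $\hat\theta_1\ge vs_n$, and if it is positive then $\hat\theta_1\le vs_n$. Apply this to a fine finite grid of values $v$ in a large bounded interval. We obtain $\hat\theta_1/s_n-T_n\to0$ in probability, which is the assertion. ∎

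**Lemma 3.10.** If $\sum\lambda_k<\infty$, the series defining $\sigma^2$ converges absolutely, and $\sqrt N\,S\xrightarrow{d}\mathcal N(0,p(q)^2\sigma^2)$.

*Proof.* Absolute convergence follows from Lemmas 3.1(iii) and 3.3(iii). For every $t$ and $u>0$,
$$\int I(|y_t|>u)\sum_sI(|y_s|>u)\,d\nu=\kappa u^{-\alpha}\sum_k\lambda_k<\infty.$$
Thus $y_s\to0$ as $|s|\to\infty$, for $\nu$-almost every $y$. Let $T(y)$ be the first index at which $|y_s|$ is largest, a device familiar from the theory of extremal clusters (Basrak and Segers 2009).

Put $B_{t,j}=\{|T(y)-t|\le j\}$ and $\varepsilon_{t,j}=\varepsilon_t^{B_{t,j}}$. For fixed $j$, the sequence $\{\varepsilon_{t,j}\}$ is stationary and $2j$-dependent. Each $B_{t,j}$ is a symmetric cone, so $\varepsilon_{t,j}$ is SαS, with scale increasing to one as $j\to\infty$. Hence $\varepsilon_{t,j}$ is regular for large $j$, and $\varepsilon_{t,j}\to\varepsilon_t$ in probability.

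Let $X_{t,j}=I(\varepsilon_t\le q)-I(\varepsilon_{t,j}\le q)$. Each $\operatorname{Cov}(X_{0,j},X_{k,j})$ tends to zero as $j\to\infty$. By Lemma 3.3(iii) it is $O(\rho_k)$, uniformly in large $j$. Dominated convergence gives
$$\sup_nN\operatorname{Var}\sum_tw_tX_{t,j}\lesssim\sum_k|\operatorname{Cov}(X_{0,j},X_{k,j})|\to0.$$
For fixed $j$, the centred version of $\sqrt N\sum w_tI(\varepsilon_{t,j}\le q)$ is a sum of $O(N)$ terms that are $2j$-dependent and uniformly $O(N^{-1/2})$. It is asymptotically normal, and by (3.1) its limiting variance is
$$\Big(\int K^2\Big)\sum_k\operatorname{Cov}\{I(\varepsilon_{0,j}\le q),I(\varepsilon_{k,j}\le q)\}.$$
By dominated convergence again, this tends to $p(q)^2\sigma^2$ as $j\to\infty$. ∎

**Proof of Theorem 2.1.** Combine Lemmas 3.4, 3.8 and 3.9. Since $\lambda_0=1$, Lemma 3.4 shows that $a_n$ and $b_n$ are at least a constant times $N^{-1/2}$. This gives the last assertion. ∎

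**Proof of Theorem 2.2.** If $\sum\lambda_k<\infty$, Lemmas 3.1 and 3.4 give $a_n\asymp b_n\asymp N^{-1/2}$. The convergence in (i) follows from Lemmas 3.9 and 3.10, and the positivity of $\sigma^2$ from Lemma 3.8.

If $\sum\lambda_k=\infty$, Lemma 3.4 gives $Na_n^2\to\infty$ and $Nb_n^2\to\infty$. So (ii) follows from Theorem 2.1.

In (iii), $S$ has a symmetric law. By Lemma 3.8, with probability bounded away from zero, $|S|>ca_n$ and $-S$ has the sign of $m''(x)$. Lemma 3.9 then gives $\hat m_{1/2}(x)-m(x)\asymp_Pa_n+h^2$. Finally,
$$n^{2/5}(a_n+h^2)\ge n^{2/5}a_n^{4/5}h^{2/5}=(Na_n^2)^{2/5}\to\infty.\qquad∎$$

**Proof of Theorem 2.3.** Since $g=-p(q)G$, parts (i) and (ii) follow from Lemmas 3.7 and 3.9.

In (iii), $G$ is odd and $|G|\asymp Q_1$, so $\int\min(G^2/a_n^2,1)\,d\nu\asymp1$. The stated condition is equivalent to $\nu(|G|>\delta a_n)\to0$ for all $\delta>0$.

Suppose it holds, and put $G_0=GI(|G|\le a_n)$ and $\sigma_n=\|G_0\|$. Then $\sigma_n\asymp a_n$, and $J(G)=J(G_0)$ with probability tending to one. Also $\int|G_0|^3d\nu\le\delta a_n\sigma_n^2+a_n^3\nu(|G|>\delta a_n)$ for every $\delta$, so this integral is $o(\sigma_n^3)$. Hence $J(G)/\sigma_n$ is asymptotically standard normal, and by (ii) so is $\mathcal E_n/\sigma_n$.

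Conversely, suppose $\mathcal E_n/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. Theorem 2.1(ii) forces $\sigma_n\asymp a_n$, so $J(G)/\sigma_n$ has the same limit. When infinitely divisible laws converge to a normal law, the mass of their Lévy measures outside any neighbourhood of zero tends to zero. This is the stated condition. ∎
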